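# The price of relaxing a semidefinite constraint when minimizing a quadratic from data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown quadratic function of $n$ variables is observed, with sub-Gaussian noise of known scale $\sigma$, at $N$ independent points from an arbitrary distribution. We study how well one can find a point whose cost matches the best $\alpha$-fraction of that distribution. Fix $\alpha\le1/4$ and let $N\ge n^2\ln(n)/\alpha$. Up to factors logarithmic in $N$, the minimax error is $\sigma\sqrt{n/N}$ if the Hessian is known to have spectrum in $[0,L]$. It becomes $\sigma n/\sqrt N$ once this interval is widened to $[m,L]$, for any $m<0$. The semidefinite (SD) constraint is thus worth a factor of about $n$ in sample size for optimization, although in the worst case it hardly helps in fitting the function. For Gaussian noise, $O(\log N)$ semidefinite least squares (SDLS) problems attain the faster rate.

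## I. Introduction

A common way to minimize an unknown cost is to fit a model by least squares (LS) and then minimize the model. Knowledge of the curvature enters the fit as an SD constraint, which is expensive to enforce. Fabiani and Simonetto [1] propose to drop it. They certify that the fitted spectrum lies in $[m-\varepsilon,L+\varepsilon]$, with a distribution-free $\varepsilon$ of order $N^{-1/2}$. They then deduce that gradient descent on a fitted quadratic ends within $O(\varepsilon)$ of the true minimizer.

This letter asks how good a distribution-free guarantee for this task can be, and how much it owes to the SD constraint. Let $\mathcal F(m,L)$, with $m<L$ and $L>0$, be the set of polynomials of degree at most two on $\mathbb R^n$ whose Hessian has spectrum in $[m,L]$. For an unknown $f\in\mathcal F(m,L)$ we observe
$$y^{(i)}=f(x^{(i)})+\eta^{(i)},\qquad x^{(i)}\sim\mathbb P,\qquad i=1,\dots,N.$$

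The distance to the minimizer cannot be controlled for every $\mathbb P$. If $\mathbb P$ lives on $\{x_1=0\}$, adding a multiple of $x_1$ to $f$ moves the minimizer and changes neither the data nor the Hessian. The analysis in [1] excludes such cases by taking the regularized fit to be unbiased. Without that hypothesis, one can only compete with points that the data cover. As in ordinal optimization [2], we therefore use the quantile
$$q_\alpha=\inf\{t:\ \mathbb P\{f(x)\le t\}\ge\alpha\}.$$
Let $\varepsilon^\star(m,L)$ be the infimum of all $\varepsilon\ge0$ for which some estimator $\hat x\in\mathbb R^n$, possibly randomized, satisfies
$$f(\hat x)\le q_\alpha+\varepsilon\quad\text{with probability at least }0.9$$
for every $f\in\mathcal F(m,L)$, every $\mathbb P$, and every $\sigma$-sub-Gaussian noise.

The best bound on $\varepsilon^\star$ that we know of comes from pessimistic LS in offline decision-making [3], [4]. It treats $f$ as a linear model with about $n^2/2$ features, makes no use of convexity, and gives $\sigma n/\sqrt{\alpha N}$ up to logarithms. SD constraints are known to regularize LS under conditions on the design [5]. Sharp optimization rates are known for chosen queries [6] and well-spread designs [7], while optimizing a general convex function from samples can take exponentially many of them [8]. None of these results determines what convexity is worth for a quadratic under an arbitrary design.

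For fixed $\alpha\le1/4$, and up to logarithmic factors, we prove the following:

1. For $m\ge0$, the error $\sigma\sqrt{n/N}$ is achievable under every design (Theorem 1). For Gaussian noise, $\lceil\log_2N\rceil$ SDLS problems suffice (Theorem 2).
2. This rate is optimal when $\alpha N\ge n\ln n$ and either $m=0$ or $L/m\ge81\lceil\ln n\rceil^2$ (Theorem 3).
3. For every $m<0$ and $\alpha N\ge n^2\ln n$, the optimal rate is $\sigma n/\sqrt N$. Fitting $f$ is this hard even when $m\ge0$ (Theorem 4).

Throughout, $n\ge12$, $N\ge2$, and $c,C$ denote positive absolute constants. For a function $g$ we write $g_i=g(x^{(i)})$, and $g_{[k]}$ is the $k$-th smallest of $g_1,\dots,g_N$.

## II. Examples of hard designs

Our lower bounds use the two designs below. Rescaling $x$ multiplies all Hessians by a common positive factor and changes neither the responses nor $q_\alpha$, so we may ignore their scale.

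**Example 1** (Pairs). The set $V=\{0\}\cup\{e_a+e_b:a<b\}$ is the common zero set of
$$p_0(x)=(\mathbf 1^\top x)(\mathbf 1^\top x-2),\qquad p_a(x)=x_a^2-x_a,\quad a=1,\dots,n.$$
For $u>0$, the quadratic $f_\theta(x)=-u\sum_{a<b}\theta_{ab}x_ax_b$ takes the arbitrary value $-u\theta_{ab}$ at $e_a+e_b$. Adding a large multiple of $p_1+\dots+p_n$ makes it strongly convex without changing it on $V$. Hence the SD constraint says nothing about the values of $f$ on the design. However, the added term is very negative at the barycenter of $V$, which is then a good point to return. □

**Example 2** (Two clusters). Write $x=(t,w)\in\mathbb R\times\mathbb R^{n-1}$. For $u>0$ and $v\in\mathbb R^{n-1}$, let
$$f^0_v=u\Big[8t^2+\sum_a(v_a-8)w_a^2\Big],\qquad f^1_v=u\Big[8(t-1)^2-8+\sum_a(v_a+8)w_a^2\Big].$$
Both functions vanish at the origin and equal $uv_a$ at $(1,e_a)$. When they are convex, the first is minimized at $t=0$ and the second at $t=1$. Choosing between the two locations requires knowing whether many of the $v_a$ are negative. □

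## III. Finite-sample guarantees under the SD constraint

**Standing Assumption 1.** The pairs $(x^{(i)},y^{(i)})$ are independent and identically distributed. The noise satisfies $\mathbb E[e^{t\eta^{(i)}}\mid x^{(i)}]\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$, with $\sigma>0$ known. □

Our upper bounds hold conditionally on the design points and compare $f(\hat x)$ with $f_{[k]}$. This suffices because, by the Chernoff bound,
$$f_{[\lceil\alpha N/2\rceil]}\le q_\alpha\quad\text{with probability at least }1-e^{-\alpha N/8}.\tag{1}$$

**Theorem 1.** Let $m\ge0$ and $\kappa=L/m\in(1,\infty]$. Fix $1\le k\le N$ and $\delta\in(0,1)$. There is an estimator $\hat x$ such that, for every $f\in\mathcal F(m,L)$ and all design points, with probability at least $1-\delta$,
$$f(\hat x)\le f_{[k]}+\varepsilon,\qquad \varepsilon=C\sigma\min\Big\{\kappa,\frac Nk\Big\}\sqrt{\frac{n\ln^2N+\ln(1/\delta)}{k}}.\qquad\square$$

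*Proof.* We test the residuals only on sets cut out by quadratics of low rank. We then show that all functions passing the tests share a good point.

For $r\ge1$, let $\mathcal A_r$ be the family of sets $\{i:p(x^{(i)})\le0\}$, where
$$p=l_0+\sum_{j=1}^r(l_j^2-l_{r+j}^2)$$
and $l_0,\dots,l_{2r}$ are affine. Each $p(x^{(i)})$ has degree at most two in the $d=(2r+1)(n+1)$ coefficients of the $l_j$. Lowering $l_0$ slightly makes all these values nonzero without changing the set.

By Warren's theorem [9], $N\ge d$ polynomials of degree at most two in $d$ variables have at most $(8eN/d)^d$ sign patterns without zeros. Thus $|\mathcal A_r|\le N^d$, which is also trivially true when $N<d$.

Put $\tau_r^2=2\sigma^2[d\ln N+\ln(2^{r+1}/\delta)]$. Let $\mathcal C$ be the set of all $g\in\mathcal F(m,L)$ with
$$\Big|\sum_{i\in A}(y^{(i)}-g_i)\Big|\le\tau_r\sqrt{|A|}\qquad\text{for all }r\ge1,\ A\in\mathcal A_r.\tag{2}$$
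The set $\mathcal C$ is convex. By the sub-Gaussian tail bound and a union bound, it contains $f$ with probability at least $1-\delta$.

Let $K$ be the convex hull of the design points. When $\mathcal C\ne\emptyset$, define
$$\hat x\in\operatorname*{argmin}_{x\in K}\ \sup_{g\in\mathcal C}\ \big[g(x)-g_{[k]}\big].\tag{3}$$
It remains to prove the deterministic claim that the value of (3) is at most $\varepsilon$.

Since $K$ is compact, the finite intersection property lets us replace $\mathcal C$ by a finite subset. By the minimax theorem, it is then enough to consider positive weights $\nu_g$ summing to one on finitely many $g\in\mathcal C$, and to show
$$\sum_g\nu_g\Delta_g\le\varepsilon,\qquad\Delta_g=\bar g(z)-g_{[k]}.\tag{4}$$
Here $\bar g=\sum_g\nu_gg\in\mathcal C$, and $z$ minimizes $\bar g$ over $K$.

Write $g=l^g+h^g$, where $l^g$ is the tangent at $z$ and $h^g(x)=\frac12(x-z)^\top\nabla^2g\,(x-z)\ge0$. Let $\bar h=\sum_g\nu_gh^g$. First-order optimality of $z$ gives
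$$\bar g_i\ge\bar g(z)+\bar h_i\qquad\text{for all }i.\tag{5}$$
Let $I_g$ index the $k$ smallest values $g_i$. With the convention $0/0=0$, set
$$M_g=\max\Big\{1,\ \frac2k\sum_{i\in I_g}\frac{h^g_i}{\bar h_i}\Big\}.$$
We have $\sum_g\nu_gh_i^g/\bar h_i\le1$ for every $i$, and $h^g\le\kappa\bar h$ when $m>0$. Therefore
$$\sum_g\nu_gM_g\le1+2\min\{\kappa,N/k\}.\tag{6}$$

Now fix $g$ and put $\gamma=1/(2M_g)$. By the Johnson–Lindenstrauss lemma [10], any $N$ vectors admit a linear map into $\mathbb R^r$, with $r=\lceil C\gamma^{-2}\ln N\rceil$, that multiplies each squared norm by a factor in $[1,1+\gamma]$. Both $h^g$ and $\bar h$ are squared norms of affine maps. Hence there are functions $a$ and $b$, each a sum of $r$ squares of affine functions, with
$$h_i^g\le a_i\le(1+\gamma)h_i^g,\qquad \bar h_i/2\le b_i\le\bar h_i\qquad\text{for all }i.$$
Consider the set
$$A=\{i:\ l^g_i+a_i-b_i\le g_{[k]}\}\in\mathcal A_r.$$

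By Markov's inequality, at least $k/2$ indices $i\in I_g$ have $h_i^g\le M_g\bar h_i$. For these indices,
$$l_i^g+a_i-b_i\le g_i+\gamma h^g_i-\bar h_i/2\le g_{[k]},$$
so $|A|\ge k/2$. On the other hand, by (5), every $i\in A$ satisfies
$$g_i\le l_i^g+a_i\le g_{[k]}+\bar h_i\le\bar g_i-\Delta_g.$$
Both $g$ and $\bar g$ satisfy (2), so summing over $A$ gives $|A|\Delta_g\le2\tau_r\sqrt{|A|}$. It follows that
$$\Delta_g\le2\tau_r\sqrt{2/k}\le C\sigma M_g\sqrt{\frac{n\ln^2N+\ln(1/\delta)}k}.$$
Averaging over $g$ and using (6) proves (4). ∎

Combining Theorem 1 for $\delta=0.05$ with (1), we obtain for $m\ge0$ and $\alpha N\ge24$ that
$$\varepsilon^\star(m,L)\le C\sigma\min\{\kappa,1/\alpha\}\,\ln N\,\sqrt{\frac n{\alpha N}}.\tag{7}$$

Random projection is a standard tool for rank reduction [11] and for margin bounds [12]. Its error is proportional to the curvature, on which we have no useful bound. The proof works because, by (5), the same curvature lowers the cost of $z$ relative to the design points.

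## IV. Optimization through a sequence of SDLS problems

The estimator (3) involves exponentially many tests. For Gaussian noise, a few convex programs give the same rate in $n$ and $N$, up to logarithms.

**Theorem 2.** Let $m\ge0$, and let the noise be $\mathcal N(0,\sigma^2)$ and independent of the design. Fix $1\le k\le N$ and $\delta\in(0,1)$. Put $T=\lceil\log_2N\rceil$ and
$$D=C_0\,\sigma\,\frac Nk\,T^3\sqrt{\frac{n\ln(N/\delta)}k},$$
where $C_0$ is a large absolute constant. By solving at most $T$ SDLS problems with an SD constraint of order $n$, one can compute $\hat x$ such that $f(\hat x)\le f_{[k]}+2D$ with probability at least $1-\delta$, for every $f\in\mathcal F(m,L)$ and all design points. □

*Proof.* If $k<6T$ or $n\ge N$, return the point with the smallest response. With probability at least $1-\delta$ its error is at most $2\sigma\sqrt{2\ln(2N/\delta)}\le D$. Otherwise put $q=f_{[k]}$ and
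$$b=\lfloor k/(6T)\rfloor\ge k/(12T),\qquad k_t=k-3bt,\qquad D_t=2^{T-t}D,\qquad B_t=TD_t^2/D.$$

We first split the noise, as in [13]. Let $s=\sigma\sqrt{T+1}$, draw independent standard Gaussian vectors $\xi^0,\dots,\xi^T\in\mathbb R^N$ with average $\bar\xi$, and set $y^t=y+s(\xi^t-\bar\xi)$. A covariance computation shows that these are independent response vectors with noise $\mathcal N(0,s^2I)$.

Let $w=s\sqrt{2\ln(4N/\delta)}$. Let $S_0$ contain the indices at which the last of these vectors exceeds its $k$-th smallest entry by at most $2w$. Given $S_t$, let $z_t$ be the barycenter of its points, and define the Jensen gap
$$J_t(g)=\frac1{|S_t|}\sum_{i\in S_t}g_i-g(z_t).$$
For $t=0,\dots,T-1$, perform three steps:

1. Put $\Gamma=\sum_{i\in S_t}(x^{(i)}-z_t)(x^{(i)}-z_t)^\top$ and $v_i=(\Gamma^\dagger)^{1/2}(x^{(i)}-z_t)$. Obtain $S_t'$ from $S_t$ by deleting the $b$ indices with the largest $\|v_i\|$.
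2. Over quadratics $g$, compute a solution $\hat g$ of
$$\min_g\ \sum_{i\in S'_t}(y_i^t-g_i)^2\quad\text{s.t.}\quad\nabla^2g\succcurlyeq0,\quad J_t(g)\le B_t.\tag{8}$$
3. Let $\theta_t$ be the $(k_t-2b)$-th smallest value of $\hat g$ on $S_t'$. Put $S_{t+1}=\{i\in S_t':\hat g_i\le\theta_t+D_t/8\}$.

By induction $|S_t|\ge k_t\ge k/2$, so the steps are always well defined. The output is
$$\hat x=\sum_{t=0}^T\pi_tz_t,\qquad\pi_t=\frac D{TD_t}\ \ (t<T),\qquad\pi_T=1-\sum_{t<T}\pi_t\ge0.$$

*Accuracy of one fit.* On $S_t$, each $g$ feasible for (8) is an affine function plus $v_i^\top W_gv_i$, where
$$W_g=\tfrac12\Gamma^{1/2}\nabla^2g\,\Gamma^{1/2}\succcurlyeq0,\qquad\operatorname{tr}W_g=|S_t|J_t(g)\le NB_t.$$
Let $\zeta$ be the noise of $y^t$ on $S_t'$, and let $\Pi$ be the orthogonal projector onto the affine functions on $S'_t$. Put $Z=\sum_{i\in S'_t}((I-\Pi)\zeta)_iv_iv_i^\top$. If $J_t(f)\le B_t$, then $f$ is feasible, and the error $e=(\hat g_i-f_i)_{i\in S_t'}$ satisfies
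$$\|e\|^2\le2\zeta^\top e\le2\|\Pi\zeta\|\|e\|+4NB_t\|Z\|.$$
Hence $\|e\|^2\le4\|\Pi\zeta\|^2+8NB_t\|Z\|$.

Condition on the earlier steps, which are independent of $y^t$. Since $\sum_{i\in S_t}v_iv_i^\top\preccurlyeq I$, we have $\|v_i\|^2\le n/b$ on $S_t'$. Together with $I-\Pi\preccurlyeq I$, this gives
$$\mathbb EZ^2\preccurlyeq s^2\sum_{i\in S_t'}\|v_i\|^2v_iv_i^\top\preccurlyeq(s^2n/b)I.$$
A symmetric Gaussian matrix series of order $n$ has norm above $\tau$ with probability at most $2n\exp(-\tau^2/(2\|\mathbb EZ^2\|))$ [14, Th. 4.1]. Also, $\Pi$ has rank at most $n+1$. Thus, with probability at least $1-\delta/(2T)$,
$$\|Z\|\le C\omega,\qquad\|\Pi\zeta\|^2\le Cb\omega^2,\qquad\text{where }\ \omega=s\sqrt{\frac{n\ln(N/\delta)}b}\le\frac{5kD}{C_0NT^2}.$$
For large $C_0$ we conclude that
$$J_t(f)\le B_t\quad\Longrightarrow\quad\|e\|^2\le bD_t^2/256.\tag{9}$$
With probability at least $1-\delta$, (9) holds for all $t<T$ and every noise entry used to form $S_0$ is at most $w$ in absolute value. We work on this event.

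*Induction.* Let $t^\star$ be the first $t<T$ with $J_t(f)>B_t$, or $T$ if there is none. We claim that, for $t\le t^\star$,
$$|\{i\in S_t:f_i\le q\}|\ge k_t,\qquad\sum_{i\in S_t}(f_i-q-D_t/2)_+\le kD_t/4.\tag{10}$$
This holds for $t=0$, because $S_0$ contains the $k$ best indices and $f_i\le q+4w\le q+D_0/2$ on $S_0$.

Assume (10) for some $t<t^\star$. Call $i$ *accurate* if $|e_i|\le D_t/16$. By (9), at most $b$ indices of $S_t'$ are inaccurate. So $S_t'$ contains at least $k_t-2b$ accurate indices with $f_i\le q$, and hence $\theta_t\le q+D_t/16$.

If $\theta_t\ge q-D_t/16$, all these indices belong to $S_{t+1}$. Otherwise, the accurate indices with $\hat g_i\le\theta_t$ belong to $S_{t+1}$ and have $f_i\le q$, and there are at least $k_t-3b$ of them. This proves the first part of (10) for $t+1$.

For $i\in S_{t+1}$ we have $f_i\le q+3D_t/16+|e_i|$, so
$$(f_i-q-D_t/4)_+\le(|e_i|-D_t/16)_+\le4e_i^2/D_t.$$
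By (9) the sum is at most $bD_t/64\le kD_{t+1}/4$, which proves the second part.

*Cost of the output.* Let $t\le t^\star$. By (10), the average of $f$ over any subset of $S_t$ of size at least $k/2$ is at most $q+D_t$. Hence $f(z_t)\le q+D_t-J_t(f)$, and $f(z_{t'})\le q+D_t$ for all $t'\ge t$. By convexity,
$$f(\hat x)-q\le\sum_{t<t^\star}\pi_tD_t+D_{t^\star}-\pi_{t^\star}J_{t^\star}(f).$$
The sum is at most $D$. If $t^\star=T$, the remaining terms total at most $D$. If $t^\star<T$, their total is negative, since $\pi_{t^\star}B_{t^\star}=D_{t^\star}$. ∎

The method never needs to detect that (8) has excluded the true function. When this happens, the Jensen gap is so large that the small weight on $z_t$ pays for all later mistakes.

## V. Lower bounds

Both lower bounds use independent $\mathcal N(0,\sigma^2)$ noise and hold even if $\mathbb P$ is known. We use the Chernoff bound in this form: a binomial variable exceeds $H$ with probability at most $2^{-H}$ whenever $H$ is at least six times its mean. The first proof applies the moment-matching method of [15], [16] to Example 2.

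**Theorem 3.** Let $m\ge0$, $\alpha\le1/4$ and $\alpha N\ge n\ln n$. For every integer $j\ge1$ with $L\ge81j^2m$,
$$\varepsilon^\star(m,L)\ge\frac{c\,\sigma}{j^2\,n^{1/j}}\sqrt{\frac n{\alpha N}}.$$
In particular, $\varepsilon^\star(0,L)\ge c\sigma(\ln n)^{-2}\sqrt{n/(\alpha N)}$. □

*Proof.* Map the $j+1$ extrema of the Chebyshev polynomial $\mathsf T_j$ affinely from $[-1,1]$ to $[9,9+64j^2]$. Lagrange interpolation gives a signed measure $\lambda=\lambda_+-\lambda_-$ on these nodes with $\int p\,d\lambda=p(-7)$ whenever $\deg p\le j$. Its weights alternate in sign, so its total variation is
$$\mathsf T_j\Big(1+\frac1{2j^2}\Big)\le\mathsf T_j\Big(\cosh\frac1j\Big)=\cosh1<\frac53.$$
Its total mass is one, so the mass $\beta$ of $\lambda_-$ is less than $1/3$. The probability measures
$$\mu_0=\frac{\lambda_+}{1+\beta},\qquad\mu_1=\frac{\delta_{-7}+\lambda_-}{1+\beta}$$
have the same first $j$ moments, and $\mu_1(\{-7\})>3/4$.

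Let $\mathbb P$ put mass $2\alpha/(n-1)$ on each point $(1,e_a)$ and the rest on the origin. Under hypothesis $h\in\{0,1\}$, draw the $v_a$ independently from $\mu_h$ and set $f=f^h_v$. All these Hessians have spectrum in $[2u,162j^2u]$, so one rescaling places them in $[m,L]$. Choose
$$H=\frac{12\alpha N}{n-1},\qquad\varrho=\frac{n^{-1/j}}{20},\qquad u=\frac{\sigma\varrho}{73j^2\sqrt H}.$$

Except with probability $n^{-7}$, each point $(1,e_a)$ is sampled at most $H$ times. Condition on such a design. The responses at different points are independent. At each sampled $(1,e_a)$, their standardized sum is a sufficient statistic. Its law is a mixture of $\mathcal N(\vartheta,1)$ with $|\vartheta|\le\varrho$, and the first $j$ moments of $\vartheta$ are the same under both hypotheses.

The density of $\mathcal N(\vartheta,1)$ relative to $\mathcal N(0,1)$ is $\sum_l\vartheta^l\mathrm{He}_l/l!$, and the Hermite polynomials satisfy $\mathbb E|\mathrm{He}_l|\le\sqrt{l!}$. The two mixtures are therefore within total variation distance
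$$\sum_{l>j}\varrho^l/\sqrt{l!}\le2\varrho^{j+1}.$$
Consequently, the two laws of the whole dataset are within distance $2n\varrho^{j+1}+n^{-7}<0.01$.

Let $\hat t$ be the first coordinate of any estimator. Under hypothesis $0$ we have $q_\alpha=0$, and $\hat t\ge1/2$ implies $f(\hat x)\ge2u$. Under hypothesis $1$, Hoeffding's inequality shows that at least half of the $v_a$ equal $-7$, except with probability $e^{-(n-1)/8}<0.26$. In that case $q_\alpha=-7u$, while $\hat t<1/2$ implies $f(\hat x)\ge-6u$.

The probabilities of $f(\hat x)\ge q_\alpha+u$ under the two hypotheses thus sum to more than $1-0.01-0.26$. For some admissible $f$ this probability exceeds $0.1$, so $\varepsilon^\star\ge u$. The last claim follows by taking $j=\lceil\ln n\rceil$. ∎

We now let the spectrum leave the SD cone by an arbitrarily small amount.

**Theorem 4.** Let $\alpha\le1/4$ and $\alpha N\ge n^2\ln n$.

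(i) For every $m<0$,
$$\frac{c\,\sigma n}{\sqrt{\alpha N\ln n}}\le\varepsilon^\star(m,L)\le C\sigma n\sqrt{\frac{\ln N}{\alpha N}}.$$

(ii) For every $0\le m<L$ there is a design $\mathbb P$ such that every estimate $\hat f$ satisfies, for some $f\in\mathcal F(m,L)$,
$$\mathbb E\int(\hat f-f)^2\,d\mathbb P\ge\frac{c\,\sigma^2n^2}{N\ln n}.\qquad\square$$

*Proof.* The upper bound in (i) is the usual pessimism argument [3]. Let $\Pi$ be the orthogonal projector of $\mathbb R^N$ onto the value vectors of all quadratics, so that $\operatorname{tr}\Pi\le n^2$. With probability at least $0.95$,
$$|(\Pi y)_i-f_i|\le\omega_i:=\sigma\sqrt{2\Pi_{ii}\ln(40N)}\qquad\text{for all }i.$$
The design point minimizing $(\Pi y)_i+\omega_i$ then has cost at most $\min_i(f_i+2\omega_i)$. One of the $k=\lceil\alpha N/2\rceil$ best indices has $\Pi_{ii}\le n^2/k$, and (1) completes the argument.

For the lower bounds we use Example 1. Put $d=\binom n2$. Let $\mathbb P$ give mass $4\alpha/d$ to each $e_a+e_b$ and the rest to the origin. Draw the $\theta_{ab}$ independently and uniformly from $\{0,1\}$, and set
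$$H=24\alpha N/d,\qquad\varrho=1/(6\sqrt{\ln n}),\qquad u=\sigma\varrho/\sqrt H.$$

Given the data, the log-odds of $\theta_{ab}=1$ equal $-(u/\sigma^2)\sum_i(y^{(i)}+u/2)$, where the sum runs over the samples at $e_a+e_b$. With probability at least $0.99$, every pair is sampled at most $H$ times and every standardized noise sum is at most $\sqrt{8\ln n}$ in absolute value. All log-odds are then at most $\varrho^2/2+\varrho\sqrt{8\ln n}<\ln2$ in absolute value. So, with probability at least $0.99$,
$$\Pr\{\theta_{ab}=0\mid\text{data}\}\in[1/3,2/3]\qquad\text{for all }a<b.\tag{11}$$

For (ii), take $f=f_\theta+M(p_1+\dots+p_n)$. For large $M$, one rescaling places all these functions in $\mathcal F(m,L)$. On the event (11), each $f(e_a+e_b)$ has posterior variance at least $2u^2/9$. The Bayes risk is therefore at least $0.99\cdot4\alpha\cdot2u^2/9$, as claimed.

For (i), we must also rule out estimators that leave $V$. Let $\pi(x)$ be a nearest point of $V$ to $x$, and let $p(x)=\max_{0\le a\le n}|p_a(x)|$. There is a finite $M$ such that
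$$f_\theta(x)\ge f_\theta(\pi(x))-u/2-Mp(x)\qquad\text{for all }x\text{ and }\theta.\tag{12}$$
Indeed, (12) holds on a neighborhood of $V$ by continuity. Outside that neighborhood, $p(x)/(1+\|x\|^2)$ is bounded away from zero, while $f_\theta$ grows at most quadratically.

Take $f=f_\theta+10M\sum_{a=0}^n\xi_ap_a$, with the $\xi_a$ independent and uniform on $[-1,1]$. These Hessians are uniformly bounded. Since $m<0<L$, one rescaling places all of them in $[m,L]$.

For any estimator, (11) gives $f_\theta(\pi(\hat x))=0$ with probability at least $0.33$. Moreover, $q_\alpha=-u$ unless fewer than $d/4$ of the $\theta_{ab}$ equal one, which has probability at most $e^{-d/8}<0.001$.

The data do not depend on $\xi$, so $\xi$ is independent of $(\theta,\hat x)$. Given $\hat x$, the sum $\sum_a\xi_ap_a(\hat x)$ is either identically zero or symmetric with density at most $1/(2p(\hat x))$. In both cases it is at least $p(\hat x)/10$ with probability at least $0.45$.

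When these three events occur together, (12) gives $f(\hat x)\ge-u/2=q_\alpha+u/2$. This has probability at least $0.45\cdot0.329>0.1$, so $\varepsilon^\star\ge u/2$. ∎

Part (i) concerns what is known about $f$, and it applies to every method whose guarantee survives a slight widening of $[0,L]$ to the left. Among such methods, unconstrained LS with a pessimistic choice of point is already optimal up to logarithms. Part (ii) shows that the faster rate (7) cannot be obtained by first fitting $f$ to that accuracy, even with the SD constraint enforced.

## VI. Conclusion

For a fixed quantile level and up to logarithms, minimizing a convex quadratic to small error $\varepsilon$ under an arbitrary design takes $n\sigma^2/\varepsilon^2$ samples. Fitting it takes $n^2\sigma^2/\varepsilon^2$ samples, and so does minimizing it once the spectrum may be slightly negative.

Three gaps remain. For $m=0$, the dependence of $\varepsilon^\star$ on $\alpha$ lies between $\alpha^{-1/2}$ and $\alpha^{-3/2}$. For a fixed condition number, Theorem 3 leaves room for a sample size sublinear in $n$. Finally, our efficient estimator requires Gaussian noise of known variance, whereas Theorem 1 covers all sub-Gaussian noise.
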